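# Counting Eigenvalue Computations: Tight Bounds for Normalized Cuts with Linear Grouping Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eriksson, Olsson and Kahl solve the relaxation of Normalized Cuts with linear grouping constraints by maximizing a smallest eigenvalue over one parameter. They compare methods by the number of eigenvalue computations used. We determine how small this number can be made in the worst case, up to a constant factor. Suppose that the denominator is positive definite and that the pencil it forms with the norm constraint has bounded condition number. Then $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ evaluations of their dual function give accuracy $\epsilon$, regardless of the number of pixels and of spectral gaps. We prove a matching lower bound for deterministic algorithms that access the affinity matrix through an oracle. It needs only two hard constraints. It remains valid if the algorithm may compute extreme eigenpairs, solve semidefinite linear systems and solve trust region problems exactly, for arbitrary linear combinations of the quadratic forms in the problem, and is also given $\epsilon^{-1/4}$ matrix-vector products for free.**

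## I. Constrained Segmentation and Its Cost

Prior knowledge about a segmentation, such as the class of a pixel or the area of a segment, can often be written as linear equations in the label vector. Eriksson, Olsson and Kahl [3] showed that a relaxation of Normalized Cuts with such equations can be solved exactly. Its dual is a concave function of one variable, and each evaluation is a large eigenvalue problem. Much of [3] is devoted to saving evaluations: golden section search is replaced by a cutting plane method, and then by a safeguarded Newton method. The comparison is experimental, and it leaves open how far the savings can go.

If the denominator of the objective is constant, the relaxation is a trust region problem. It then reduces to a single quadratic eigenvalue problem [4]. Zhou, Bai and Li [15] use this reduction to avoid the repeated computations of [3]. For the same problem, Ye [14] obtained a $\log\log(1/\epsilon)$ dependence on the accuracy.

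For a true ratio, bisection methods solve $O(\log(1/\epsilon))$ subproblems [1], [13]. This is also the optimal number of evaluations for a general concave function [9]. On a fixed instance, faster convergence is known under additional assumptions. Examples are the $O(\sqrt{\log(1/\epsilon)})$ trust region steps of Beck and Teboulle [2] and the locally superlinear subspace method of [6].

This paper concerns bounds that are uniform over instances with a given condition number, defined below. We show that the answer is

$$\Theta\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

The upper bound uses only the dual function of [3]. The lower bound, which is our main result, applies to deterministic algorithms with much stronger tools, including an exact trust region solver. In this model, neither the one-step solution nor the $\log\log(1/\epsilon)$ rate extends to the ratio, and no $O(\sqrt{\log(1/\epsilon)})$ bound holds uniformly.

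### A. Problem Formulation

Let $W$ be a symmetric nonnegative $n\times n$ matrix with row sums $d>0$, and let $D=\operatorname{diag}(d)$. The relaxed problem is

$$\gamma^*=\min\left\{\frac{L(z)}{M(z)}:\ z^Tz=n,\ Cz=b\right\},\tag{1}$$

where

$$L(z)=z^T(D-W)z,\qquad M(z)=z^TDz-\frac{(d^Tz)^2}{1^Td}.$$

The ratio is scaled to equal the Normalized Cut on $\pm1$ vectors. We use the same letter for a quadratic form and its matrix. Since $L\preceq 2D$ and $L$ is unchanged by adding a constant to $z$, we have $0\preceq L\preceq 2M$.

As in [3], we homogenize. On the space $V=\{x=(z,h):Cz=hb\}$, put

$$E(x)=z^Tz-nh^2,\qquad J(x)=h^2.$$

We assume throughout that (1) has more than one feasible point and that $M$ is positive definite on $V$. The latter holds, for instance, when one pixel is fixed in each class.

Write $z=hz_0+z'$, where $z_0$ is the shortest solution of $Cz=b$. Then $E=\|z'\|^2-(n-\|z_0\|^2)h^2$. Hence $E$ is nonsingular and indefinite, with *exactly one negative eigenvalue*.

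The *condition number* $\chi$ is the ratio of the largest to the smallest modulus of the generalized eigenvalues of $(E,M)$. It depends only on the degrees and the constraints. Up to the sign and scale of $t$, the dual function of [3] is

$$\theta(t)=\lambda_{\min}(L+tE,M)\le\gamma^*.\tag{2}$$

### B. Counting Computations

An algorithm knows $d$, $C$ and $b$, and exact arithmetic is free. It learns about $W$ in two ways. A *product* returns $Wz$ for a vector $z$ of its choice. A *spectral call* is one of the following, where $F$ and $G$ are linear combinations of $L,M,E,J$, specified by their coefficients.

1. *Eigenvalue call.* Given $F$ and $G\succ0$, return $\lambda_{\min}(F,G)$ and an eigenvector.
2. *Trust region call.* Given $F$, return its minimum over the feasible set of (1), with $h=1$, and a minimizer.
3. *Linear solve.* Given $F\succeq0$ and a vector $r$, return a solution of $Fx=r$. If none exists, return a null vector of $F$ with $r^Tx\neq0$.

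The algorithm must respect the definiteness requirements, and the oracle may return any correct answer. Evaluating $\theta$ and a supergradient takes one eigenvalue call. The second derivative used in [3] takes one further linear solve.

## II. A Faster Search over the Dual

In this section we choose coordinates in which $M=I$. We also rescale $E$ so that its eigenvalues have moduli in $[1/\chi,1]$.

An evaluation at $t$ gives a unit eigenvector $x$ and a line $t'\mapsto L(x)+t'E(x)$, which lies above $\theta$ and touches it at $t$. We call $E(x)$ the *slope*. If a slope is zero, then $x$ scales to an optimal point of (1) and we stop.

A *bracket* consists of evaluations at $t_-<t_+$ with slopes $p>0$ and $-q<0$. Its two lines meet at a point $(t_c,U)$. The first lemma is the rank-one decomposition of Sturm and Zhang [12] in this setting.

*Lemma 1:* From a bracket one can compute, without further calls or products, a feasible point of (1) with value at most $U$. Moreover, $U\le\gamma^*+t_+-t_-$.

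*Proof:* Let $x_\pm$ be the two eigenvectors, and put

$$x(\omega)=\frac{\sqrt q\,x_-\cos\omega+\sqrt p\,x_+\sin\omega}{\sqrt{p+q}}.$$

Summing over the pair $x(\omega),x(\omega+\pi/2)$, the forms $E$, $M$ and $L$ give $0$, $1$ and $U$, for every $\omega$. Choose $\omega$ with $E(x(\omega))=0$. Both vectors then scale to feasible points, and one has value at most $U$. Their values can be computed because the eigenvalue equations determine $Lx_\pm$. Finally, $U\le\theta(t_-)+p(t_+-t_-)$ and $p\le1$. ∎

### A. Cutting Planes

We have $\theta(0)\ge0$ and $\theta(t)\le2-|t|/\chi$, so $t_\pm=\pm3\chi$ is a bracket. Starting there, we run the cutting plane method of [3]. It evaluates at $t_c$ and stops if the gap $\Gamma=U-\theta(t_c)$ is at most $\epsilon$. Otherwise $t_c$ replaces the endpoint whose slope has the same sign.

A slow step must use up a large part of the angle between the two lines. Radzik [10] used this trade-off for fractional programming, and a related argument appears in [11].

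*Lemma 2:* If the left slope exceeds $1/(2\chi)$ after $k\ge1$ replacements, then the resulting bracket satisfies

$$\Gamma\le3\chi\left(\frac{\ln 4\chi}{k}\right)^{k/2}.$$

*Proof:* Put $w=p+q$, $l_-=t_c-t_-$, $l_+=t_+-t_c$ and $\Phi=w^2l_-l_+$. Since $\theta$ lies above its chord,

$$\Gamma\le\frac{w\,l_-l_+}{l_-+l_+}\le\frac{\sqrt\Phi}{2}.$$

Let primes refer to the next bracket, and suppose that $t_c$ replaces $t_-$. The other case is symmetric. The new line lies above $\theta$ at $t_-$, so $\Gamma\le(w-w')l_-$. Also $l_-'=\Gamma/w'$ and $l_+'\le l_+$. Therefore

$$\Phi'\le w'(w-w')l_-l_+\le\Phi\ln(w/w').$$

Initially $\Phi\le36\chi^2$ and $w\le2$, and after $k$ replacements $w>1/(2\chi)$. The $k$ logarithms thus have sum at most $\ln4\chi$. The inequality of arithmetic and geometric means completes the proof. ∎

### B. Small Slopes

Once a small positive slope has been seen, the signature of $E$ forces a spectral gap.

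*Lemma 3:* Suppose that an evaluation at $t_0$ has slope at most $1/(2\chi)$. Then $\theta$ is analytic for $t>t_0$, and

$$|\theta'''(t)|\le\frac{12\chi}{t-t_0}\,|\theta''(t)|.\tag{3}$$

*Proof:* We have $E\succeq I/\chi$ on a subspace of codimension one. By the Courant–Fischer theorem, the second eigenvalue of $L+tE$ is at least $\theta(t_0)+(t-t_0)/\chi$. On the other hand, $\theta(t)\le\theta(t_0)+(t-t_0)/(2\chi)$. So $\theta(t)$ is a simple eigenvalue, with gap at least $(t-t_0)/(2\chi)$.

Let $x(t)$ be an analytic unit eigenvector and $H=L+tE-\theta I$. Differentiating $Hx=0$ and using $x^Tx'=0$ gives

$$\theta''=-2x'^THx',\qquad\theta'''=6x'^T(E-\theta'I)x'.$$

Hence $|\theta''|\ge(t-t_0)\|x'\|^2/\chi$ and $|\theta'''|\le12\|x'\|^2$. ∎

We can now finish in the manner of Ye [14], with bisection on a logarithmic scale followed by a superlinear method.

*Theorem 1:* Let $0<\epsilon\le1/4$, and let $k_0$ be the least positive integer with $(k_0/\ln4\chi)^{k_0}\ge(3\chi/\epsilon)^2$. A feasible point of (1) with value at most $\gamma^*+\epsilon$ can be found, together with its value, using no products and

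$$k_0+O\big(\log2\chi+\log\log(1/\epsilon)\big)$$

eigenvalue calls of the form (2). For bounded $\chi$, this is at most $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.

*Proof:* Run the cutting plane method until it stops or its left slope is at most $1/(2\chi)$. By Lemma 2, this takes at most $k_0+3$ evaluations. In the first case Lemma 1 gives the required point. In the second case, call the left endpoint $t_0$. It suffices to find a bracket of length $\epsilon$.

Evaluate at $t_0+\epsilon$. If the slope is negative, we are done. Otherwise $\theta'$ changes sign on $(t_0,\infty)$, so $\theta''$ is not identically zero there. By (3) and Gronwall's inequality, it is nowhere zero. Hence the maximizer $t^*$ is unique, and $\tau=t^*-t_0$ lies in $(\epsilon,6\chi)$.

Bisect on $\ln(t-t_0)$ until $\tau$ is known within a factor $1+1/(100\chi)$. This takes $O(\log2\chi+\log\log(1/\epsilon))$ evaluations. Both endpoints now lie in the interval $|t-t^*|\le\tau/(100\chi)$. On this interval $|\theta'''|\le\eta|\theta''|$ with $\eta=13\chi/\tau>1$, so $|\theta''|$ varies by a factor of at most $e^{0.26}<2$.

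Apply the secant method to $\theta'$, starting from the two endpoints. Its errors satisfy $\eta e_0,\eta e_1\le0.13$ and

$$e_{j+1}\le\frac{\max|\theta'''|}{2\min|\theta''|}\,e_je_{j-1}\le\eta\,e_je_{j-1}.$$

The iterates therefore stay in the interval, and $e_j<\epsilon/2$ after $O(\log\log(1/\epsilon))$ steps. Evaluations at distance $\epsilon/2$ on either side of the last iterate give the bracket. ∎

## III. A Family of Affinity Matrices

We now fix integers $K,T\ge1$ and build instances for algorithms with $K$ spectral calls and $T$ products. As in [8], the matrix is chosen while the algorithm runs. We use the classical correspondence between matrices and moments [5].

The optimum will be a point in a plane, where a corner of a convex polygon meets a convex curve. A spectral call only examines one line in this plane. We move the optimum away from that line, by cutting off the corner and bending the curve. The difficulty is to do so without changing any earlier answer, including the exact eigenvectors.

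### A. The Graph

Let

$$\sigma_k=1-\frac{k}{2K+2}\in[\tfrac12,1],\qquad 0\le k\le K+1.$$

The free pixels form $2K+5$ groups, each of size $2T+4K+4$. In one group all degrees are $2$. For each $k$ and each sign, there is a group in which all degrees are $2\pm\sigma_k$. The number of free pixels is

$$m=(2K+5)(2T+4K+4)\le70K^2T.$$

Two further pixels, each of degree $m$, carry the hard constraints $z_+=1$ and $z_-=-1$. Thus $n=m+2$ and $1^Td=4m$.

Let the subscript $f$ denote restriction to the free pixels. We use coordinates $x=(y,h)$ on $V$, with $z_f=\sqrt m\,y$ and $z_\pm=\pm h$. Put $N(x)=\|y\|^2$, and let $B$ be the form in $y$ with matrix

$$B=D_f-\frac{d_fd_f^T}{4m}-2I.$$

Then

$$M=m(B+2N+2J),\qquad E=m(N-J).$$

The Cauchy–Schwarz inequality gives $\frac12I\preceq\frac12D_f\preceq B+2I\preceq3I$. Consequently $\|B\|\le3/2$ and $\chi\le6$.

Let $X_0$ and $X_k^\pm$ be the spaces of vectors $y$ that are supported on the corresponding group and have sum zero. Each has dimension $2T+4K+3$. The matrix $B$ acts as $0$ on $X_0$ and as $\pm\sigma_k$ on $X_k^\pm$.

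*Lemma 4:* Let $Q$ be a form in $(y,h)$ with $\|Q\|\le3$. There is a positive definite $W$, with positive entries and row sums $d$, such that $L=M/2+Q/25$ on $V$. A product with $W$ is determined by one product with $Q$, and

$$\gamma^*=\frac12+\frac1{25m}\min_{N=J=1}\frac{Q}{B+4}.\tag{4}$$

*Proof:* Define

$$Sz=\left(\frac{z_f-\frac12(z_++z_-)1}{\sqrt m},\ \frac{z_+-z_-}2\right),\qquad W=\frac D2+\frac{dd^T}{8m}-\frac{S^TQS}{25}.$$

Since $S1=0$, the row sums are $d$. Column $i$ of $S$ has norm at most $d_i/\sqrt m$, so

$$w_{ij}\ge\left(\frac18-\frac3{25}\right)\frac{d_id_j}{m}>0.$$

Also $\|S\|^2\le2$ and $D\succeq I$, so $W\succ0$. On $V$ we have $Sz=(y,h)$, which gives the formula for $L$ and hence (4). ∎

The forms in a spectral call are therefore known linear combinations of $Q,B,N,J$.

### B. The Hidden Form

We take

$$Q(y,h)=y^TAy-2h\,g^Ty+ch^2,$$

where $c\in[0,1]$ is a constant. The matrix $A$ and the vector $g$ are determined by two kinds of data.

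*A measure and its nodes.* Let $d\mu=\rho(s)\,ds/\pi$ be a nonzero positive measure of mass at most one on an interval $[a,1]\subset[-1,1]$. Put

$$\varphi(u)=\int\frac{d\mu(s)}{s-u}.$$

The *nodes* are real numbers $\xi_i\notin[a,1]$, with repetitions allowed. For an integer $\nu\ge0$, define

$$\Pi(s)=\prod_i(s-\xi_i),\qquad\mathcal R=\{p/\Pi:\ \deg p\le\deg\Pi+\nu\}\subset L^2(\mu).$$

Let $\mathcal R^-$ be the subspace where the degree inequality is strict. We identify $\mathcal R$ isometrically with a subspace $Y\subset X_0$.

The vector $g$ is the constant function $1$. On $Y$, the matrix $A$ is multiplication by $s$ followed by orthogonal projection onto $\mathcal R$. On $\mathcal R^-$ the projection has no effect. In particular, if $u$ is a node, then within $Y$

$$(A-u)^{-1}g=\frac1{s-u}\in\mathcal R^-,\qquad g^T(A-u)^{-1}g=\varphi(u),\qquad g^T(A-u)^{-2}g=\varphi'(u).\tag{5}$$

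*Corners.* There are points $(u_j,v_j)\in[-1,0]^2$ and unit vectors $e_j^\pm\in X_j^\pm$, for $j=0,\dots,k$. We set

$$Ae_j^\pm=(u_j\pm\sigma_jv_j)e_j^\pm.$$

On the orthogonal complement $Z$ of $Y$ and these vectors, we set $A=2I$. It follows that $\|A\|\le2$ and $\|Q\|\le3$.

We also keep a *list* of vectors in $\mathbb R^m$. Three kinds of change to the data are allowed.

- *Add a node, or raise $\nu$ by one.* This enlarges $\mathcal R$ by one dimension. We extend the isometry using a unit vector of $X_0$ orthogonal to $Y$ and to the list.
- *Add the next corner.* Its two vectors are chosen orthogonal to the list.
- *Replace the measure.* The nodes must stay outside its interval, and the following integrals must be preserved:

$$\int\frac{p}{\Pi^2}\,d\mu,\qquad\deg p\le2\deg\Pi+2\nu+1.\tag{6}$$

The last change preserves the isometry and the current $A$, and affects only later enlargements. None of the changes alters $g$ or $c$.

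We shall have $\nu\le T$, at most $2K+1$ nodes and at most $T+2K$ listed vectors. The required unit vectors therefore exist, and $Z\cap X_0\ne\{0\}$ at all times.

Every combination of $Q,B,N,J$ that involves $Q$ is a nonzero multiple of some

$$H(u,v,w)=Q-uN-vB-wJ.$$

*Lemma 5:* (i) If $y$ is on the list and its component in $Y$ lies in $\mathcal R^-$, then no later change affects $Ay$.

(ii) If $u\notin[a,1]$, then $H(u,v,w)$ is congruent to the direct sum of the blocks

$$(A-u)|_Y,\qquad c-w-g^T(A-u)|_Y^{-1}g,\qquad u_j-u\pm\sigma_j(v_j-v),\qquad(2-u-vB)|_Z.\tag{7}$$

The first block is positive definite for $u<a$ and negative definite for $u>1$.

*Proof:* All vectors introduced later are orthogonal to $y$, and $A$ continues to act on the $Y$-component of $y$ as multiplication by $s$. This proves (i). For (ii), the spaces $Y$ and $Z$ and the lines through the $e_j^\pm$ are invariant under $A$ and $B$. Only $Y$ is coupled to $h$, and we complete the square there. The spectrum of $A|_Y$ lies in $[a,1]$. ∎

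## IV. Moving the Optimum

### A. An Invisible Perturbation

We need to place mass near a new left endpoint $a$ while preserving (6). We use a Blaschke product, the usual device for preserving interpolation data. For $u\in\mathbb C\setminus[a,1]$, let

$$\zeta(u)=\sqrt{\frac{a-u}{1-u}},\qquad\operatorname{Re}\zeta>0.$$

*Lemma 6:* Let $-1\le a\le0$ and $0<\ell\le1$. Suppose that the nodes lie outside $[a,1]$ and that

$$2\nu+3+2\sum_i\frac1{\zeta(\xi_i)}\le\frac1{\sqrt\ell}.\tag{8}$$

Then there is a function $\beta:[a,1]\to[-1,1]$ with the following properties.

(i) All the integrals (6) vanish for the signed measure $\beta(s)\,ds$.

(ii) $\beta(s)\ge\sqrt{(s-a)/(2\ell)}$ for $a\le s\le a+\ell/10$.

(iii) The function $P(u)=\frac1\pi\int_a^1\frac{\beta(s)}{s-u}\,ds$ satisfies $|1-P(u)|\le4\sqrt{(a-u)/\ell}$ for $u\le a$. In particular, $P(a)=1$.

*Proof:* Form a sequence $(\zeta_j)$ containing each $\zeta(\xi_i)$ twice, $2\nu+3$ copies of $1$, and one copy of $\sqrt\ell$. By (8), $\sum_j1/\zeta_j\le2/\sqrt\ell$. Define

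$$P(u)=\prod_j\frac{\zeta_j-\zeta(u)}{\zeta_j+\zeta(u)}.$$

This function is analytic off $[a,1]$, has modulus at most one, and vanishes at infinity. Its limits at $s\in(a,1)$ from above and below are $e^{\pm i\Theta(s)}$, where

$$\Theta(s)=2\sum_j\arctan\frac{\tau(s)}{\zeta_j},\qquad\tau(s)=\sqrt{\frac{s-a}{1-s}}.$$

Cauchy's formula gives the integral representation in (iii), with $\beta=\sin\Theta$. It extends to $u=a$ by dominated convergence, since $\beta(s)=O(\sqrt{s-a})$.

At each node, $P$ vanishes to at least twice the multiplicity of the node. At infinity it vanishes to order at least $2\nu+3$. Thus $\beta$ annihilates every partial fraction with denominator dividing $\Pi^2$, and every polynomial of degree at most $2\nu+1$. This is (i).

For $s\le a+\ell/10$ we have $\tau\le\sqrt\ell/3$, and hence

$$2\arctan\frac{\tau}{\sqrt\ell}\le\Theta\le\frac{4\tau}{\sqrt\ell}<\frac\pi2.$$

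It follows that $\beta\ge\tau/\sqrt\ell$. This gives (ii), because $1-s\le2$.

For $u\le a$, every factor of $P$ lies in $[-1,1]$ and differs from $1$ by at most $2\zeta(u)/\zeta_j$. Summing these bounds and using $\zeta(u)\le\sqrt{a-u}$ gives (iii). ∎

### B. Avoiding a Line

Put $R=200K$, and define the scales

$$\ell_k=T^{-2}R^{-8k},\qquad\delta_k=\frac{\ell_k}{R},\qquad\alpha_k=\frac{\ell_k}{R^6},\qquad\Delta_k=\frac{\alpha_k}{36}.$$

The first corner is $(u_0,v_0)=(0,0)$. Successive corners will satisfy

$$\delta_k\le u_{k-1}-u_k\le2\delta_k,\qquad0\le v_{k-1}-v_k\le\delta_k,\tag{9}$$

so they all lie in $[-1,0]^2$.

At stage $k$, the measure has density $\rho_k/\pi$ on $[u_k,1]$ and transform $\varphi_k$. Write

$$\psi_k(u)=\frac{c+u-\varphi_k(u)}4.$$

We maintain three conditions.

(a) $\rho_k\ge0$, and $\rho_k\ge4\alpha_{k+1}$ on $[u_k+\ell_{k+1}/20,\,1]$.

(b) $\varphi_k(u_k)$ is finite, and $\varphi_k(u_k)-\varphi_k(u_k-\delta_{k+1})\le(k+1)\delta_{k+1}/R$.

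(c) $v_k=\psi_k(u_k)$.

Initially, let $\rho_0=4\alpha_1$ on $[\ell_1/20,1]$ and zero elsewhere, and put $c=\varphi_0(0)$. The mass of the measure is at most $c$, and

$$c\le\varphi_0'(0)\le\frac{80\alpha_1}{\pi\ell_1}\le\frac1R.$$

So (a)–(c) hold at stage $0$.

The function $\varphi_k$ is increasing and convex to the left of $u_k$. For $k\le K$ and $\delta\ge\delta_{k+1}$, condition (b) therefore gives

$$0\le v_k-\psi_k(u_k-\delta)\le\frac\delta4,\qquad\varphi_k'(u_k-\delta)\le\frac12.\tag{10}$$

*Lemma 7:* Suppose that stage $k-1$ has been reached, where $1\le k\le K$. Suppose also that $\nu\le T$ and that there are at most $2K$ nodes, all in $(-\infty,u_{k-1}-\Delta_{k-1}]\cup[2,\infty)$. Let $\Lambda$ be any line in the $(u,v)$-plane.

Then there are a density $\rho_k$ and a corner $(u_k,v_k)$ that satisfy (9) and (a)–(c), preserve (6), and place the corner at distance at least $2\Delta_k$ from $\Lambda$ in the maximum norm.

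*Proof:* Consider the three choices

$$(\delta,\alpha)=(\delta_k,\alpha_k),\quad(\delta_k,2\alpha_k),\quad(2\delta_k,\alpha_k).$$

For each, put $a=u_k=u_{k-1}-\delta$.

We first check (8) with $\ell=\ell_k$. A node $\xi$ on the left has $a-\xi\ge\Delta_{k-1}/2$, so

$$\frac1{\zeta(\xi)^2}=1+\frac{1-a}{a-\xi}\le\frac5{\Delta_{k-1}}=\frac{180}{R^2\ell_k}.$$

A node on the right has $\zeta(\xi)>1$ and obeys the same bound. The left side of (8) is therefore at most

$$5T+\frac{56K}{R\sqrt{\ell_k}}\le\frac1{\sqrt{\ell_k}}.$$

Take $\beta$ from Lemma 6, and put $\rho_k=\rho_{k-1}+\alpha\beta$. This preserves (6), and $\varphi_k=\varphi_{k-1}+\alpha P$.

*Condition (a).* If $s\ge a+\ell_k/10$, then $s\ge u_{k-1}+\ell_k/20$, and so

$$\rho_k(s)\ge4\alpha_k-2\alpha_k\ge4\alpha_{k+1}.$$

On $[a,a+\ell_k/10]$ we have $\rho_k(s)\ge\alpha_k\sqrt{(s-a)/(2\ell_k)}$. When $s-a\ge\ell_{k+1}/20$, this is at least $\alpha_kR^{-4}/\sqrt{40}\ge4\alpha_{k+1}$.

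*Condition (b).* By convexity and the previous stage, the chord of $\varphi_{k-1}$ over $[u_k-\delta_{k+1},u_k]$ has slope at most $k/R$. The term $\alpha P$ adds at most

$$\frac{8\alpha_k}{\sqrt{\ell_k\delta_{k+1}}}=8R^{-3/2}\le\frac1R.$$

*Condition (c).* Since $P(a)=1$, we must take $v_k=\psi_{k-1}(u_k)-\alpha/4$. Then (9) follows from (10).

It remains to choose among the three corners. Write $\Lambda$ as $a_1u+a_2v=a_0$, with $|a_1|+|a_2|=1$. The distance to $\Lambda$ is then $|a_1u+a_2v-a_0|$. Suppose that all three distances are less than $2\Delta_k=\alpha_k/18$.

The first two corners differ only in $v$, by $\alpha_k/4$, so $|a_2|<4/9$. The first and third differ by $\delta_k$ in $u$ and by at most $\delta_k$ in $v$, so

$$|a_1|<|a_2|+\frac{\alpha_k}{9\delta_k}<\frac59.$$

This contradicts $|a_1|+|a_2|=1$. ∎

## V. The Lower Bound

Every answer to a spectral call is certified by linear equations and by semidefinite forms. Lemma 5(i) will preserve the equations, so we turn to the forms.

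Call a positive semidefinite combination of $Q,B,N,J$ *secured* at stage $k$ if it does not involve $Q$, or if it equals $\kappa H(u,v,w)$, where $u$ is a node and

$$\kappa<0,\ \ u\ge2,\qquad\text{or}\qquad\kappa>0,\ \ u_k-u\ge\max\{\sigma_k|v-v_k|,\ \Delta_k\}.\tag{11}$$

*Lemma 8:* As long as the corners obey (9), a secured form stays secured. If it is positive definite, it stays positive definite.

*Proof:* Forms that do not involve $Q$ never change. For the others, consider the passage from stage $k-1$ to stage $k$.

Suppose that $\kappa>0$, and put $t=u_{k-1}-u\ge\Delta_{k-1}=R^3\delta_k/36$. Then

$$u_k-u\ge t-2\delta_k\ge\Delta_k,\qquad\sigma_k|v-v_k|\le\Big(1-\frac1{2K+2}\Big)t+\delta_k<t-2\delta_k.$$

So (11) persists, and the two new scalar blocks in (7) are strictly positive. If $\kappa<0$, adding a corner lowers two eigenvalues of $A$, which can only increase the form.

Now consider the other blocks of (7) under any allowed change. The first keeps its definiteness, because $u$ stays on the same side of the interval. The second is constant by (5) and (6). The old corner blocks are constant, and $Z$ only shrinks. ∎

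*Theorem 2:* For all $K,T\ge1$, there are a degree vector on

$$n=(2K+5)(2T+4K+4)+2$$

pixels and two hard constraints, with $\chi\le6$, for which the following holds. For every deterministic algorithm using at most $K$ spectral calls and $T$ products, there are a positive definite affinity matrix with positive entries and these degrees, and correct oracle answers, such that the algorithm's estimate $\hat\gamma$ satisfies

$$|\hat\gamma-\gamma^*|>T^{-3}(200K)^{-8K-11}.$$

*Proof:* We may assume that exactly $K$ spectral calls are made. Start at stage $0$, with $\nu=0$, no nodes and an empty list.

We answer so that all earlier answers remain correct for the current $Q$, and hence for the affinity matrix of Lemma 4. The algorithm would make its next call on every such matrix. Its definiteness requirements therefore hold for the current $Q$, including after the changes we make while preparing an answer.

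*Products.* If $Q$ is to be applied to $(y,h)$, put $y$ on the list and then raise $\nu$ by one. The $Y$-component of $y$ now lies in $\mathcal R^-$. We answer truthfully. By Lemma 5(i), the answer never changes.

*Preparing the $k$th spectral call.* Let $F$ and $G$ be the forms in the call, with $G=N$ for a trust region call or a linear solve. The pairs $(u,v)$ for which some $H(u,v,w)$ is a combination of $F,G,J$ lie on a line $\Lambda$. Apply Lemma 7 to this line, replace the measure, and add the new corner.

Let $\kappa H(u,v,w)$, with $\kappa\ne0$, be a combination of $F,G,J$ that is nonnegative on $Z$ and on the vectors $e_j^\pm$. We claim that it satisfies (11), so that $u$ may be added as a node. If $\kappa<0$, testing on $Z\cap X_0$ gives $u\ge2$. If $\kappa>0$, testing on $e_k^\pm$ gives $u_k-u\ge\sigma_k|v-v_k|$. Since $\sigma_k\ge1/2$ and $(u,v)\in\Lambda$,

$$u_k-u\ge\tfrac12\max\{|u-u_k|,|v-v_k|\}\ge\Delta_k.$$

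This proves the claim.

To decide which nodes to add, we use the *extended* forms, obtained by replacing $Y$ with all of $L^2(\mu)$. There $A$ is multiplication by $s$ and $B$ is zero. For $u\notin[u_k,1]$, the decomposition (7) holds for the extended forms. Its first block is boundedly invertible, and its second block is $c-w-\varphi_k(u)$.

By (5), once $u$ is a node, a form is positive semidefinite exactly when its extension is. It is positive definite exactly when its extension is bounded below by a positive multiple of the identity. The same statements hold for forms that do not involve $Q$, and for these we skip the addition of a node.

*Eigenvalue calls.* Since $G\succ0$, the claim lets us add the node of $G$. The form $G$ is still positive definite, so its extension is bounded below by a positive multiple of the identity.

Let $\lambda$ be the infimum of $F/G$ for the extended forms. The extension of $F-\lambda G$ is positive semidefinite and has no such lower bound. Add its node. The finite matrix $F-\lambda G$ is then positive semidefinite and singular. Return $\lambda$ and a null vector. Both $G$ and $F-\lambda G$ are secured.

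*Trust region calls.* We use strong duality on a sphere [7]:

$$\min_{N=J=1}F=\max\{\lambda+\lambda':\ F-\lambda N-\lambda'J\succeq0\}.\tag{12}$$

If $F$ does not involve $Q$, neither does the answer. Otherwise write $F=\kappa H(\bar u,v,\bar w)$. Choose $(\lambda,\lambda')$ to maximize the right side of (12) for the extended forms. A maximizer exists, because the feasible set is closed and nonempty and both variables are bounded above. Add the node $u=\bar u+\lambda/\kappa$.

This pair is also optimal for the finite matrix. To see this, note that the corner blocks and the $Z$-block of (7) confine $\lambda$ to the same half-line in both problems. By the claim, (11) holds on that half-line. Eliminating $\lambda'$ from the extended problem leaves the concave objective

$$\lambda+\kappa\big(c-\bar w-\varphi_k(\bar u+\lambda/\kappa)\big).$$

The finite problem has the concave objective obtained by replacing $\varphi_k(u)$ with $g^T(A-u)|_Y^{-1}g$. By (5), the two objectives have the same value and derivative at the chosen point. Hence this point maximizes both.

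Return a minimizer of $F$ with $h=1$, and the value $\lambda+\lambda'$. By (12), the minimizer is a null vector of the secured form $F-\lambda N-\lambda'J$. This certifies its optimality.

*Linear solves.* Put the $y$-part of $r$ on the list. Then add the node $u$ of $F=\kappa H(u,v,w)$, even if it is already present, and answer truthfully. The form $F$ is secured.

The $Y$-component $r_Y$ of $r$ lies in the previous space $\mathcal R$. The $Y$-component of a solution $(y,h)$ is therefore $(r_Y/\kappa+h)/(s-u)$, which lies in the new $\mathcal R^-$.

*Persistence.* After each spectral call, put the $y$-part of the returned vector on the list. A null vector of a secured form that involves $Q$ has $Y$-component $h/(s-u)\in\mathcal R^-$. Thus Lemma 5(i) preserves all the certifying equations, and Lemma 8 preserves all the definiteness conditions.

Each call adds at most two nodes and two listed vectors. Every node belongs to a secured form. The hypotheses of Lemma 7 therefore hold at the next call.

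*Two completions.* When the algorithm stops, keep the measure $\rho_K$ and choose either of the corners

$$u=u_K-\delta,\qquad v=\psi_K(u),\qquad\delta\in\{\delta_{K+1},2\delta_{K+1}\}.$$

Add it as corner $K+1$, and add $u$ as a node. By (10), this corner satisfies (9). Both completions are therefore consistent with every answer given.

In either completion, consider $H=H(u,v,4v-u)$ and its blocks in (7).

- The first block is positive definite, since $u<u_K$.
- The second is zero, since $v=\psi_K(u)$.
- The corner blocks are nonnegative, since summing (9) gives $|v_j-v|\le u_j-u$.
- The last is positive definite, since $u\le0$, $|v|\le1$ and $\|B\|\le3/2$.

So $H\succeq0$. On the feasible set $H=Q-v(B+4)$, and the minimum in (4) is at least $v$. Equality holds at the null vector

$$h=1,\qquad y=\frac1{s-u}+\sqrt{1-\varphi_K'(u)}\;e_{K+1}^+,$$

which is feasible by (5) and (10).

By (10), $\psi_K'\ge1/8$ between the two choices of $u$. The two values of $\gamma^*$ therefore differ by at least $\delta_{K+1}/(200m)$. The algorithm returns the same estimate for both. For one of them, its error is at least

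$$\frac{\delta_{K+1}}{400m}\ge\frac{T^{-3}R^{-8K-9}}{28000K^2}>T^{-3}R^{-8K-11}.\qquad∎$$

*Corollary 1:* Fix $\chi_0\ge6$. Consider deterministic algorithms that use at most $\epsilon^{-1/4}$ products and work on all instances of (1) with $\chi\le\chi_0$. As $\epsilon\to0$, the least worst-case number of spectral calls needed to estimate $\gamma^*$ within $\epsilon$ is

$$\Theta\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

The same holds for finding a feasible point with value at most $\gamma^*+\epsilon$.

*Proof:* Theorem 1 gives the upper bounds. The value of a feasible point can be computed with one more product. For both tasks we may therefore apply Theorem 2 with $T=\lfloor\epsilon^{-1/4}\rfloor+1\le2\epsilon^{-1/4}$. It gives $(200K)^{8K+11}>\epsilon^{-1/4}/8$, and hence

$$K\ge\left(\frac1{32}-o(1)\right)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.\qquad∎$$

## VI. Conclusions

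For bounded condition number, the search over the dual in [3] can be made faster than bisection by a factor of order $\log\log(1/\epsilon)$. The gain comes from the single negative eigenvalue of the homogenized norm constraint. No deterministic method in the model of Section I-B gains more in the worst case. Second derivatives, stored eigenvectors, other definite pencils in the span of $L,M,E,J$ and exact trust region solutions affect only the constant.

The hard instances depend on the tolerance, so the lower bound is compatible with fast local convergence on each fixed image. They are also small: when $T=O(K)$, they have $O(K^2)$ pixels.

Several questions remain. We have not determined the leading constant, and our affinity matrices are dense. The lower bound does not cover randomized algorithms, interior eigenvalues, indefinite linear systems or matrices outside the span of the four forms.

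## References

[1] A. Beck, A. Ben-Tal, and M. Teboulle. Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares. *SIAM Journal on Matrix Analysis and Applications*, 28(2), 2006.

[2] A. Beck and M. Teboulle. A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. *Mathematical Programming*, 118, 2009.

[3] A. Eriksson, C. Olsson, and F. Kahl. Normalized cuts revisited: A reformulation for segmentation with linear grouping constraints. *Journal of Mathematical Imaging and Vision*, 39(1), 2011.

[4] W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra and its Applications*, 114/115, 1989.

[5] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

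[6] D. Kressner, D. Lu, and B. Vandereycken. Subspace acceleration for the Crawford number and related eigenvalue optimization problems. *SIAM Journal on Matrix Analysis and Applications*, 39(2), 2018.

[7] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3), 1983.

[8] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2), 1992.

[9] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. Symposium on Foundations of Computer Science*, 1992.

[11] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[12] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2), 2003.

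[13] L.-F. Wang and Y. Xia. A linear-time algorithm for globally maximizing the sum of a generalized Rayleigh quotient and a quadratic form on the unit sphere. *SIAM Journal on Optimization*, 29(3), 2019.

[14] Y. Ye. A new complexity result on minimization of a quadratic function with a sphere constraint. In *Recent Advances in Global Optimization*. Princeton University Press, 1992.

[15] Y. Zhou, Z. Bai, and R.-C. Li. Linear constrained Rayleigh quotient optimization: Theory and algorithms. arXiv:1911.02770, 2019.
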